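# One Sign Flip Suffices: A Short Proof of the Signal–Noise Decomposition of Masked Diffusion on $k$-Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

The masked diffusion loss on $k$-parity splits into a signal term, which fits the recoverable bit, and a noise term, which shrinks the output toward zero. This decomposition is the main theorem of Huang and Mirzasoleiman (2026). We prove it with one algebraic identity and one sign flip, using no outside result. The argument also shows that the statement needs a correction. It is exact for the parity distribution, but it was stated for the empirical distribution of a finite dataset, where it is false in general. We give the exact remainder for every dataset. For ReLU networks, we show that the remainder vanishes identically only when all $2^n$ valid sequences occur equally often. On $N$ random samples it is $O(N^{-1/2})$ for fixed $n$, uniformly over networks of bounded norm.

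## 1 Introduction

A masked diffusion model is trained to restore tokens that have been hidden at random. To explain why such models generalize, Huang and Mirzasoleiman (2026), cited below as [HM], study sequences of random bits followed by a parity bit. A hidden bit can be recovered exactly when it is the only hidden bit of the parity constraint. Their Effective Loss Decomposition [HM, Theorem 4.3] says that, up to a constant, the training loss is a regression loss on masks with a recoverable bit plus a penalty on the output for all other masks.

We derive this from a single expansion. Let $M$ be the masked set, $f$ the output, $f^*$ the target of [HM], and $u$ the sum of the unrecoverable masked bits. For every sequence and every mask,

$$
\sum_{j\in M}(f-x_j)^2=\underbrace{|M|\,(f-f^*)^2}_{\text{Effective Loss}}+\underbrace{|M|\,(1-f^{*2})}_{\text{Constant}}-\underbrace{2fu}_{\text{Remainder}} .
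$$

An unrecoverable bit can be negated, together with a second hidden bit if the constraint requires it, without changing anything the model sees. The remainder therefore cancels in pairs over the valid sequences. That is the whole argument.

A finite dataset need not contain both members of a pair. For this reason the finite-dataset wording of [HM, Theorem 4.3] cannot be proved as it stands. **Our contributions are the following.**

- **A Short Proof.** We prove the decomposition under the parity distribution for all $n$, $k$, masking ranges and networks, with the same target and weights as [HM]. The same proof gives an exact identity on every finite dataset (Theorem 4.3).
- **The Exact Range of Validity.** For ReLU networks of any width, the decomposition holds without a remainder if and only if the data are uniform on the valid sequences (Theorem 4.6). So the short proof covers every dataset on which the original claim is true.
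- **A Finite-Sample Replacement.** On random datasets, we bound the remainder simultaneously for all parameters (Theorem 4.8).

The proof of the decomposition is Appendix A.1. It depends on no other result in this paper.

## 2 Related Work

**The Original Proof.** The statement, the two regimes, and the idea that a cross term should vanish are due to [HM]. Their proof (Appendix C.1 there) is the only earlier one we know. It completes the square around the mean of all masked bits and conditions on the mask. It then evaluates the cross term in three cases by asserting independence or orthogonality, and completes the square again around $f^*$. Our proof has no intermediate target and expands only once. One bijection replaces the three assertions and also supplies their justification. The assertions are correct for the parity distribution, but they generally fail for an empirical distribution.

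**Denoising Objectives.** Sahoo et al. (2024) and Shi et al. (2024) express masked diffusion training as weighted masked-token prediction. The standard way to analyze such a loss is to project onto a conditional expectation (Banerjee et al., 2005); Casado Noguerales et al. (2026) do so for general discrete diffusion. For parity, that route needs the projection identity and then the posterior of each masked bit. We use neither. Comparing two squared losses through their cross terms is itself a familiar device, used for example by Vincent (2011) and Batson and Royer (2019).

**Erasure Decoding.** The sign flip comes from coding theory. The valid sequences form a linear code with one parity check, and masking is erasure. An erased bit of a linear code is unrecoverable when some codeword supported on the erased positions contains it (see Richardson and Urbanke, 2008). We use such a codeword of weight one or two.

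**Memorization.** It is well known that an exact minimizer of an empirical denoising loss memorizes the data. See Latourelle-Vigeant et al. (2026) for Gaussian diffusion, and Elgorni and Lucibello (2026) for experiments with masked diffusion. Theorem 4.6 is a precise form of this gap between empirical and population losses for parity. Theorem 4.8 uses the usual norm-based Rademacher argument (Neyshabur et al., 2015).

## 3 Preliminaries

We work in the setting of [HM], but make the data distribution explicit.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $n'=n+1$. The all-ones vector is $\mathbf 1$, and $\mathbb I\{\cdot\}$ is an indicator. Our $\mathbf x$ and $M$ are the $\mathbf x'$ and $M_{\mathbf m}$ of [HM].

### 3.1 Parity

**Definition 3.1 (Valid Sequences).** Fix $\mathcal S\subseteq[n]$ of size $k\ge1$, and let $\mathcal S'=\mathcal S\cup\{n'\}$. The valid sequences are

$$
\mathcal X=\Big\{\mathbf x\in\{-1,1\}^{n'}:\ \prod_{j\in\mathcal S'}x_j=1\Big\}.
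$$

The *parity distribution* $\mu$ is uniform on $\mathcal X$. It is the law of $n$ uniform bits followed by their product over $\mathcal S$.

Throughout, $p$ is an arbitrary distribution on $\mathcal X$. A dataset $\mathbf x_1,\dots,\mathbf x_N$ corresponds to its empirical distribution $\hat p$.

### 3.2 Masking and Model

**Definition 3.2 (Masking).** Let $0\le t_0\le t_1\le1$ with $t_1>0$. Independently of $\mathbf x$, draw $t\sim U[t_0,t_1]$, and put each $j\in[n']$ in $M$ independently with probability $t$. Set $\tilde x_j=0$ for $j\in M$ and $\tilde x_j=x_j$ otherwise.

**Definition 3.3 (Network).** Index the standard basis of $\mathbb R^{3n'}$ by $[n']\times\{-1,0,1\}$. For an activation $\sigma$ and parameters $\theta=(\mathbf v,\mathbf W)\in\mathbb R^D\times\mathbb R^{D\times 3n'}$, let

$$
\tilde{\mathbf z}=\sum_{j=1}^{n'}\mathbf e_{j,\tilde x_j},\qquad f_\theta(\tilde{\mathbf z})=\mathbf v^\top\sigma(\mathbf W\tilde{\mathbf z}).
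$$

This is the uniform-attention Transformer of [HM], which has the same output at every position.

### 3.3 Masked Diffusion Loss

**Definition 3.4 (Training Loss).** With $\mathbb E_p$ denoting expectation over $\mathbf x\sim p$ and $(t,M)$, let

$$
\mathcal L_p(\theta)=\mathbb E_p\Big[\frac1{2t}\sum_{j\in M}\big(f_\theta(\tilde{\mathbf z})-x_j\big)^2\Big].
$$

There are finitely many inputs and $\mathbb E[|M|/t]=n'$, so all the losses below are finite, even when $t_0=0$.

## 4 Understanding the Decomposition through Sign Flips

We first separate the recoverable bit from the other masked bits. We then state the decomposition, and finally determine what remains of it on finite datasets.

### 4.1 Signal and Noise Regimes

**Definition 4.1 (Regimes and Unrecoverable Bits).** The signal regime $\mathcal R_S$ is the event $|M\cap\mathcal S'|=1$, and the noise regime $\mathcal R_N$ is its complement. Their probabilities are $P_S$ and $P_N$.

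(i) On $\mathcal R_S$, write $M\cap\mathcal S'=\{s\}$, and set $f^*=x_s/|M|$ and $U=M\setminus\{s\}$.

(ii) On $\mathcal R_N$, set $f^*=0$ and $U=M$.

In both regimes, let $u=\sum_{j\in U}x_j$.

The target $f^*$ is a function of $\tilde{\mathbf z}$, because $x_s$ is the product of the visible bits in $\mathcal S'$.

**Definition 4.2 (Effective Loss and Remainder).** The effective loss of [HM] is

$$
\mathcal L_{\mathrm{eff},p}(\theta)=P_S\,\mathbb E_p\Big[\frac{|M|}{2t}\big(f_\theta(\tilde{\mathbf z})-f^*\big)^2\,\Big|\,\mathcal R_S\Big]+P_N\,\mathbb E_p\Big[\frac{|M|}{2t}f_\theta(\tilde{\mathbf z})^2\,\Big|\,\mathcal R_N\Big],
$$

where a regime of probability zero contributes nothing. The remainder is

$$
\Delta_p(\theta)=\mathbb E_p\big[u\,f_\theta(\tilde{\mathbf z})/t\big].
$$

### 4.2 Effective Loss

**Theorem 4.3 (Effective Loss Decomposition).** *We have $P_S=(k+1)\,\mathbb E[t(1-t)^k]$. There is a constant $C$, independent of $\theta$ and $p$, such that*

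$$
\mathcal L_p(\theta)=\mathcal L_{\mathrm{eff},p}(\theta)+C-\Delta_p(\theta).
$$

*Moreover $\Delta_\mu\equiv0$, so that $\mathcal L_\mu=\mathcal L_{\mathrm{eff},\mu}+C$.*

Appendix A.1 contains the proof. Since $\Delta_p$ is linear in $p$, for each fixed $\theta$ the decomposition also holds exactly in expectation over a dataset drawn from $\mu$.

**Remark 4.4 (Cross-Entropy).** Let $q=1/(1+e^{-f_\theta})$ be the predicted probability of $+1$, and let $a=(1+f^*)/2$. With cross-entropy in place of squared error, the loss equals

$$
\mathbb E_p\Big[\frac{|M|}{2t}D_{\mathrm{KL}}(a\,\|\,q)\Big]-\frac14\Delta_p(\theta)+\text{const}.
$$

Taking $p=\mu$ recovers [HM, Remark 4.4].

**Remark 4.5 (Learned Attention).** The flip does not need uniform attention. If position $j$ has its own output $f_j(\tilde{\mathbf x})$, computed by any architecture, the squared loss under $\mu$ equals

$$
\mathbb E_\mu\Big[\frac1{2t}\Big(\sum_{j\in M\setminus U}(f_j-x_j)^2+\sum_{j\in U}f_j^2\Big)\Big]+\text{const}.
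$$

Both remarks are verified in Appendix A.2.

### 4.3 Finite Datasets

As worded, [HM, Theorem 4.3] takes expectations over a finite dataset, and its proof concludes that $\mathcal L_{\hat p}-\mathcal L_{\mathrm{eff},\hat p}$ is constant. The next result says exactly when this is so.

**Theorem 4.6 (Exact Range of Validity).** *Let $\sigma=\mathrm{ReLU}$, $D\ge1$ and $t_0<1$. Then $\mathcal L_p-\mathcal L_{\mathrm{eff},p}$ is constant in $\theta$ if and only if $p=\mu$.*

Appendix B contains the proof. The equality $\hat p=\mu$ forces $2^n$ to divide $N$, so the remainder is present on every dataset with fewer than $2^n$ samples. Weakening the claim to equality of minimizers does not rescue it.

**Example 4.7 (No Common Minimizer).** Let $\sigma=\mathrm{ReLU}$, and let the dataset be the single sequence $\mathbf 1$. One unit can output any constant $c$, because $\mathbf 1^\top\tilde{\mathbf z}=n'$. For this output,

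$$
\mathcal L_{\hat p}=\frac{n'}2(c-1)^2,\qquad \mathcal L_{\mathrm{eff},\hat p}=\frac{n'}2c^2-\rho c+\text{const},\qquad \rho=(k+1)\,\mathbb E[(1-t)^k]<n'.
$$

Every minimizer of $\mathcal L_{\hat p}$ has zero loss, so it outputs $1$ almost surely on $\{M\ne\emptyset\}$. Its effective loss is therefore that of $c=1$, and $c=\rho/n'$ does strictly better.

On random data, however, the decomposition is approximately true. Let $\|\theta\|=\sum_{r=1}^D|v_r|\,\|\mathbf w_r\|_2$, where $\mathbf w_r$ is the $r$-th row of $\mathbf W$.

**Theorem 4.8 (Finite-Sample Decomposition).** *Let $\sigma=\mathrm{ReLU}$ and $\delta\in(0,1)$, and let $\hat p$ come from $N$ independent draws from $\mu$. With probability at least $1-\delta$, for all widths $D$ and all $\theta$,*

$$
\big|\mathcal L_{\hat p}(\theta)-\mathcal L_{\mathrm{eff},\hat p}(\theta)-C\big|\le\|\theta\|\,(n+1)^{3/2}\,\frac{4+\sqrt{2\log(1/\delta)}}{\sqrt N}.
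$$

Appendix C contains the proof. The bound is uniform in $\theta$, so it applies to parameters trained on the same dataset.

## 5 Conclusion and Limitation

The signal–noise decomposition follows from one expansion and one sign flip. It is exact under the parity distribution. On any other data distribution there is an explicit remainder, which rewards the model for correlating with the unrecoverable bits of its training data.

We do not prove the literal finite-dataset statement of [HM], because it is false. Theorems 4.3, 4.6 and 4.8 replace it. We have not optimized the dependence on $n$ in Theorem 4.8, and the bound is too weak to be informative at the scale of the uniform-attention experiment in [HM] ($n=20$, $N=5000$). Their energy formula [HM, Theorem 4.5] concerns the effective loss alone and is unaffected. We make no claim about their identifiability bound, their experiments, or training dynamics.

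## Impact Statement

This work is mathematical. It simplifies and corrects an analysis of an existing training objective, and it introduces no model or dataset.

## References

Banerjee, A., Guo, X., and Wang, H. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7), 2005.

Batson, J. and Royer, L. Noise2Self: Blind denoising by self-supervision. *ICML*, 2019. arXiv:1901.11365.

Casado Noguerales, R., Schölkopf, B., Hofmann, T., and Raoufi, A. What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381, 2026.

Elgorni, F. and Lucibello, C. A minimal masked diffusion language model as an associative memory. arXiv:2611.36479, 2026.

[HM] Huang, J. and Mirzasoleiman, B. Tuning the implicit regularizer of masked diffusion language models: Enhancing generalization via insights from $k$-parity. arXiv:2601.22450, 2026.

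Latourelle-Vigeant, H., Chewi, S., Pooladian, A.-A., Sous, J., and Misiakiewicz, T. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015. arXiv:1503.00036.

Richardson, T. and Urbanke, R. *Modern Coding Theory*. Cambridge University Press, 2008.

Sahoo, S. S., et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

Shi, J., Han, K., Wang, Z., Doucet, A., and Titsias, M. K. Simplified and generalized masked diffusion for discrete data. *NeurIPS*, 2024.

Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7), 2011.

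## A Proof of Theorem 4.3 and Remarks 4.4 and 4.5

### A.1 Proof of Theorem 4.3

**Theorem 4.3 (restated).** *We have $P_S=(k+1)\,\mathbb E[t(1-t)^k]$ and $\mathcal L_p=\mathcal L_{\mathrm{eff},p}+C-\Delta_p$, with $C$ independent of $\theta$ and $p$. Moreover $\Delta_\mu\equiv0$.*

*Proof.* The formula for $P_S$ is the probability that exactly one of the $k+1$ positions of $\mathcal S'$ is masked.

*Expand.* Write $f=f_\theta(\tilde{\mathbf z})$. Since $x_j^2=1$ and $\sum_{j\in M}x_j=|M|f^*+u$,

$$
\sum_{j\in M}(f-x_j)^2=|M|(f-f^*)^2+|M|(1-f^{*2})-2fu .
$$

Divide by $2t$ and apply $\mathbb E_p$. The first term gives $\mathcal L_{\mathrm{eff},p}$, because $f^*=0$ on $\mathcal R_N$. The second depends only on $(t,M)$ and gives $C$. The third gives $-\Delta_p$.

*Flip.* Fix $M$ and $j\in U$. Negate coordinate $j$ and, if $j\in\mathcal S'$, one other fixed coordinate of $M\cap\mathcal S'$, which exists by the definition of $U$. This map permutes $\mathcal X$, since it changes an even number of signs in $\mathcal S'$. It preserves $f$, since it changes only masked bits. Hence $\sum_{\mathbf x\in\mathcal X}f\,x_j$ equals its own negative and is zero. Summing over $j\in U$ and averaging over $(t,M)$ with weight $1/t$ gives $\Delta_\mu=0$. ∎

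### A.2 Proof of Remarks 4.4 and 4.5

*Proof of Remark 4.4.* The cross-entropy at position $j$ is $\log(1+e^f)-(1+x_j)f/2$. Its sum over $j\in M$ is

$$
|M|\big(\log(1+e^f)-af\big)-\frac{fu}2=|M|\,D_{\mathrm{KL}}(a\,\|\,q)+|M|\,H(a)-\frac{fu}2,
$$

where $H$ is the binary entropy. Divide by $2t$ and apply $\mathbb E_p$. The entropy term does not involve $\theta$. ∎

*Proof of Remark 4.5.* For $j\in U$, expand $(f_j-x_j)^2=f_j^2+1-2f_jx_j$. The flip of Appendix A.1 preserves $f_j$. So for each fixed mask, the last term has mean zero under $\mu$. ∎

## B Proof of Theorem 4.6

**Theorem 4.6 (restated).** *For $\sigma=\mathrm{ReLU}$, $D\ge1$ and $t_0<1$, the difference $\mathcal L_p-\mathcal L_{\mathrm{eff},p}$ is constant in $\theta$ if and only if $p=\mu$.*

*Proof.* Theorem 4.3 gives the "if" direction. Conversely, suppose the difference is constant. Then $\Delta_p$ is constant, and setting $\mathbf v=0$ shows that $\Delta_p\equiv0$.

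One unit can compute the indicator of any given input $\tilde{\mathbf z}_0$. Indeed, $\tilde{\mathbf z}_0^\top\tilde{\mathbf z}$ counts the positions where the two corrupted sequences agree, and $\mathbf 1^\top\tilde{\mathbf z}=n'$. So $\mathbf w=\tilde{\mathbf z}_0-\frac{n'-1}{n'}\mathbf 1$ satisfies

$$
\mathrm{ReLU}(\mathbf w^\top\tilde{\mathbf z})=\mathbb I\{\tilde{\mathbf z}=\tilde{\mathbf z}_0\}.
$$

Take $\mathbf x\in\mathcal X$ with $\mathbf x\ne\mathbf 1$. If $\mathbf x$ has a negative entry outside $\mathcal S'$, let $M_0$ consist of that position. Otherwise the parity constraint gives at least two negative entries in $\mathcal S'$, and we let $M_0$ consist of two such positions. In both cases $M_0$ is a noise mask.

Exactly two valid sequences agree with $\mathbf x$ outside $M_0$. They are $\mathbf x$ itself, for which $u=-|M_0|$, and the sequence $\mathbf x^+$ with $+1$ on $M_0$, for which $u=|M_0|$. Let $f_\theta$ be the indicator of their common masked input. Since the input determines the mask,

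$$
0=\Delta_p(\theta)=|M_0|\;\mathbb E\big[t^{|M_0|-1}(1-t)^{n'-|M_0|}\big]\,\big(p(\mathbf x^+)-p(\mathbf x)\big).
$$

The expectation is positive, because $0<t<1$ almost surely. Thus $p(\mathbf x)=p(\mathbf x^+)$. As $\mathbf x^+$ has fewer negative entries than $\mathbf x$, induction gives $p(\mathbf x)=p(\mathbf 1)$ for all $\mathbf x\in\mathcal X$. Hence $p=\mu$. ∎

## C Proof of Theorem 4.8

This appendix uses three standard inequalities. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, independent of the data.

1. **Symmetrization** (Ledoux and Talagrand, 1991, Lemma 6.3). For i.i.d. $\mathbf x_i$ in a finite set and a bounded class of mean-zero functions $g$,
$$\mathbb E\sup_g\Big|\sum_ig(\mathbf x_i)\Big|\le2\,\mathbb E\sup_g\Big|\sum_i\varepsilon_ig(\mathbf x_i)\Big|.$$
2. **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $A\subset\mathbb R^N$ is bounded and each $\phi_i$ is $L$-Lipschitz with $\phi_i(0)=0$, then
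$$\mathbb E\sup_{\mathbf a\in A}\Big|\sum_i\varepsilon_i\phi_i(a_i)\Big|\le2L\,\mathbb E\sup_{\mathbf a\in A}\Big|\sum_i\varepsilon_ia_i\Big|.$$
3. **Bounded differences** (McDiarmid, 1989). If a function $Z$ of $N$ independent variables changes by at most $b$ when any one variable changes, then $Z\le\mathbb EZ+b\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

Put $B=(n')^{3/2}$. By Theorem 4.3, the claim takes the following form.

**Theorem 4.8 (restated).** *With probability at least $1-\delta$, every ReLU network satisfies $|\Delta_{\hat p}(\theta)|\le\|\theta\|\,B\,\big(4+\sqrt{2\log(1/\delta)}\big)/\sqrt N$.*

*Proof.* For $\|\mathbf w\|_2\le1$, let

$$
g_{\mathbf w}(\mathbf x)=\mathbb E_{t,M}\big[u\,\sigma(\mathbf w^\top\tilde{\mathbf z})/t\big],\qquad Z=\sup_{\|\mathbf w\|_2\le1}\Big|\frac1N\sum_{i=1}^Ng_{\mathbf w}(\mathbf x_i)\Big|.
$$

The remainder is linear in $\mathbf v$, and ReLU is positively homogeneous. Hence $|\Delta_{\hat p}(\theta)|\le\|\theta\|\,Z$ at every width. Each $g_{\mathbf w}$ has mean zero under $\mu$ by Theorem 4.3. Also $|g_{\mathbf w}|\le B$, because $|u|\le|M|$, $\|\tilde{\mathbf z}\|_2=\sqrt{n'}$ and $\mathbb E[|M|/t]=n'$.

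Fix the data and a mask $M$, and let $u_i$ and $\tilde{\mathbf z}_i$ be the values of $u$ and $\tilde{\mathbf z}$ for $\mathbf x_i$. Contraction with $\phi_i=u_i\sigma$ and $L=|M|$, followed by the Cauchy–Schwarz inequality, gives

$$
\mathbb E_\varepsilon\sup_{\|\mathbf w\|_2\le1}\Big|\sum_i\varepsilon_iu_i\,\sigma(\mathbf w^\top\tilde{\mathbf z}_i)\Big|\le2|M|\;\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_i\tilde{\mathbf z}_i\Big\|_2\le2|M|\sqrt{Nn'}.
$$

Now symmetrize, and move $\mathbb E_{t,M}$ outside the absolute value and the supremum. This yields

$$
\mathbb EZ\le\frac2N\,\mathbb E_{t,M}\Big[\frac{2|M|\sqrt{Nn'}}t\Big]=\frac{4B}{\sqrt N}.
$$

Changing one sample changes $Z$ by at most $2B/N$. By bounded differences, $Z\le B\big(4+\sqrt{2\log(1/\delta)}\big)/\sqrt N$ with probability at least $1-\delta$. ∎
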